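\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lf}{\mathrm{left}}
\newcommand{\rt}{\mathrm{right}}

\begin{document}

\begin{center}
{\LARGE\bfseries A Direct Proof of Level Control and Consistency\\[4pt]
for Multiscale Cochran--Mantel--Haenszel Scanning}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the main guarantees for multiCMH, the conditional independence test of Kang, Mao and Ma: asymptotic level control and consistency. Each Cochran--Mantel--Haenszel numerator is a bilinear form in two binary vectors. With one vector held fixed, it is a weighted sum of independent Bernoulli variables. This gives the joint null limit of all the scanning statistics under the true sampling distribution, with the bounded differences inequality as the only quoted tool. The proof allows strata that differ between windows and depend on the data, and for consistency it weakens the diameter condition from $o(n^{-1/2})$ to $o(1)$. The level theorem as originally printed needs two corrections, which we justify by counterexamples. We also derive the multiscale likelihood factorization, which our argument does not need, from a telescoping sum.
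\end{abstract}

\section{Introduction}

A classical way to test whether $X$ and $Y$ are independent given $Z$ is to group observations with similar values of $Z$ and pool the evidence from the groups. For binary $X$ and $Y$ this is the Cochran--Mantel--Haenszel (CMH) test \citep{cochran,mh}. \citet{kmm}, henceforth KMM, extend it to continuous variables. Their test, multiCMH, computes a CMH statistic in each dyadic window of the $(X,Y)$ space and combines the results by \v{S}id\'ak corrections. Their main results are that the test has asymptotic level $\alpha$ (their Theorem~6) and that it is consistent even with strata of bounded size (their Theorem~7).

The only proofs we know of are those of KMM, which condition on the margins of the tables. For the level, a Hellinger inequality of \citet{kim} is used to replace the true distribution by one that is exactly independent within strata. The conditional likelihood is then factorized over windows by an induction due to \citet{mamao} (KMM's Theorem~5), and the $\chi^2_1$ limit of each CMH statistic is quoted. For consistency, they introduce a second auxiliary distribution, compare marginal with conditional odds ratios, expand a Hellinger distance in terms of Fisher information, and apply the noncentral hypergeometric moment bounds of \citet{kouying}.

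Another line of work conditions on the observed values of $Z$. \citet{shah} analyze the covariance of two regression residuals by conditioning on $(Y,Z)$ and on $(X,Z)$ in turn, which leaves a bias equal to a product of two errors. We borrow that decomposition. Their theorem does not apply here, because means over a bounded number of observations are not consistent regression estimates. \citet{chen} study permutation tests with small bins chosen from the observed $Z$, and bound the excess Type~I error by products of within-bin discrepancies. Their bounds concern one permutation $p$-value, whereas multiCMH requires the joint law of statistics built on different bins.

Our proof never conditions on the margins. Fix a node $I$ of the tree for $X$, and reveal all the data except the positions of the $X_i$ inside $I$. The statistics at shallower nodes are now known, and the numerators at $I$ are linear in independent coin tosses. One estimate, \eqref{eq:key} below, shows both that these linear forms have negligible bias and that they are nearly uncorrelated. Joint normality follows one node at a time. Revealing data from coarse to fine is an idea from \citet{mamao} and \citet{zhang}, and our use of characteristic functions is the usual one from martingale limit theory. Consistency comes from computing the mean of the same bilinear form. Neither proof uses an auxiliary distribution, a likelihood factorization, the hypergeometric law, or a known limit theorem for the CMH statistic.

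Read literally, KMM's Theorem~6 is false, and we prove it with two corrections. First, the windows being tested must be non-degenerate, as KMM tacitly assume when they quote the $\chi^2_1$ limit. Second, the diameter condition must hold for the strata actually used, and not only for a common refinement of them. KMM's proof is carried out for a single common stratification, where these two diameter conditions coincide. Section~\ref{sec:examples} shows that neither correction can be omitted. Both theorems are proved under KMM's smoothness and rate assumptions or weaker ones.

\section{Method}

Let $(X_i,Y_i,Z_i)$, $i\in[n]$, be iid with values in $(0,1]\times(0,1]\times\mathcal Z$, where $\mathcal Z\subseteq\mathbb R^d$. Let $\mathcal P_0$ be the set of distributions with $X\perp Y\mid Z$. Write $\|\cdot\|$ for the Euclidean norm and $\mathcal D_H^2=\frac12\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance. As in KMM, $P$ is \emph{marginally smooth} if, for some $\lambda$ and all $z,z'\in\mathcal Z$,
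\[
\mathcal D_H(P_{X\mid z},P_{X\mid z'})\vee\mathcal D_H(P_{Y\mid z},P_{Y\mid z'})\le\lambda\|z-z'\|.
\]

\subsection{Binary $X$ and $Y$}

Take $a,b\in\{0,1\}^n$ and disjoint nonempty subsets of $[n]$, called \emph{blocks}. A block is the set of observations in one stratum. Suppose a block $B$ has $m$ members, of which $r$ have $a_i=1$ and $t$ have $b_i=1$. The CMH statistic is $M=N/\sqrt V$, where
\[
N=\sum_B\Big(\sum_{i\in B}a_ib_i-\frac{rt}{m}\Big),\qquad
V=\sum_{B:\,m\ge2}\frac{r(m-r)\,t(m-t)}{m^2(m-1)}.
\]
If $V=0$, then $a$ or $b$ is constant on each block, so $N=0$, and we set $M=0$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that subtracts the mean within each block and sets the coordinates outside all blocks to zero. It maps $[0,1]^n$ into $[-1,1]^n$, and $\Pi_{ii}=1-1/m$ on a block of size $m$. For $i$ in a block $B$ with $m\ge2$, put
\begin{equation}\label{eq:s}
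s_i(a)=\frac{r(m-r)}{m(m-1)}=\frac1{m(m-1)}\sum_{j,k\in B,\ j\ne k}a_j(1-a_k),
\end{equation}
and put $s_i(a)=0$ for all other $i$. Since $\sum_{i\in B}(\Pi b)_i^2=t(m-t)/m$ and $\sum_{i\in B}\Pi_{ii}=m-1$,
\begin{equation}\label{eq:NV}
N=a^\top\Pi b,\qquad V=\sum_i s_i(a)(\Pi b)_i^2=\sum_i\Pi_{ii}\,s_i(a)s_i(b)\le n .
\end{equation}
Flipping one entry of $a$ changes $s_i(a)$ by at most $1/m$ on that entry's block, and not at all elsewhere. Hence \emph{flipping one entry of $a$ or $b$ changes each of $N$ and $V$ by at most one}.

\subsection{General $X$ and $Y$}

Split $(0,1]$ recursively at non-random points, for example midpoints, to depth $k_1$ for $X$ and depth $k_2$ for $Y$. The children of a node $I$ are $I^\lf$ and $I^\rt$. A \emph{window} is a product $W=I\times J$ of nodes of depths $l_1<k_1$ and $l_2<k_2$, and its \emph{resolution} is $l_1+l_2$. Its four \emph{halves} are $I^\lf\times J$, $I^\rt\times J$, $I\times J^\lf$ and $I\times J^\rt$.

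Each window has its own partition $\cS_W$ of $\mathcal Z$ into strata. Its CMH statistic $M_W$ is computed from
\[
a_i=1\{X_i\in I^\lf\},\qquad b_i=1\{Y_i\in J^\lf\},
\]
with the nonempty sets $\{i:(X_i,Y_i)\in W,\ Z_i\in S\}$, $S\in\cS_W$, as blocks. Let $h_W$ be the largest value of $\|Z_i-Z_j\|$ within a block; it is at most the largest stratum diameter. Let $\cH_W$ be the $\sigma$-field generated by all the $Z_i$ and all the indicators $1\{(X_i,Y_i)\in W\}$.

\begin{definition}[Admissible stratification]
$\cS_W$ is admissible if either (a) it is non-random and has $O(n)$ strata, or (b) its blocks are $\cH_W$-measurable and, with probability tending to one, none is a singleton.
\end{definition}

KMM use $\lceil n_W/\eta\rceil\le n$ strata, where $n_W$ is the number of observations in $W$ and $\eta$ is a fixed positive integer. Their proofs treat the strata as non-random, which is case~(a). Their algorithm builds the strata by median splits of the $Z_i$ belonging to the window. In the absence of ties this leaves at least $\lfloor\eta/2\rfloor$ observations per block once $n_W\ge\eta$. It therefore falls under case~(b) for $\eta\ge4$, including the default $\eta=10$.

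The next statement is KMM's Theorem~5. We include its short proof for completeness; nothing else depends on it. Write $n(I,J,S)$ for the number of observations in $I\times J\times S$, and let $g_0(x\mid r,t,m)=\binom rx\binom{m-r}{t-x}/\binom mt$.

\begin{theorem}[Multiscale factorization]\label{thm:fact}
Let $\cS$ be a fixed finite stratification, and suppose $X$ and $Y$ are independent given the stratum. Given the row and column totals in every stratum, the $2^{k_1}\times2^{k_2}\times|\cS|$ table of counts has probability
\[
\prod_{\text{windows }I\times J}\ \prod_{S\in\cS}
g_0\big(n(I^\lf,J^\lf,S)\mid n(I^\lf,J,S),\,n(I,J^\lf,S),\,n(I,J,S)\big).
\]
\end{theorem}

\subsection{Multiscale CMH scanning}

A window \emph{passes screening} if its count and the counts of its four halves reach fixed positive thresholds. Let $K=k_1+k_2-1$ be the number of resolutions. Let $L(l_1,l_2)$ count the passing windows of depths $(l_1,l_2)$, and let $U(k)$ count the pairs with $l_1+l_2=k$ and $L(l_1,l_2)>0$. A passing window is \emph{significant} if its $p$-value $p_W=1-F_{\chi_1^2}(M_W^2)$ is at most
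\begin{equation}\label{eq:sidak}
\alpha_W=1-(1-\alpha)^{w_W},\qquad w_W=\frac1{K\,U(l_1+l_2)\,L(l_1,l_2)}.
\end{equation}
KMM's overall $p$-value, obtained by three nested \v{S}id\'ak corrections, satisfies $\tilde p\le\alpha$ exactly when some window is significant.

Call a window \emph{active} if its four halves have positive probability. An inactive window almost surely fails screening. Under $P\in\mathcal P_0$, call $I\times J$ \emph{non-degenerate} if
\[
P_{X\mid Z}(I^\lf)\,P_{X\mid Z}(I^\rt)\,P_{Y\mid Z}(J^\lf)\,P_{Y\mid Z}(J^\rt)>0
\]
with positive probability. If the conditional densities of $X$ and $Y$ are positive, every window is active and non-degenerate.

\begin{theorem}[Asymptotic level control]\label{thm:level}
Fix $k_1,k_2$, and let $P\in\mathcal P_0$ be marginally smooth. Suppose each active window is non-degenerate and has an admissible stratification with $h_W=o_p(n^{-1/4})$. Then the statistics $M_W$ of the active windows converge jointly in distribution to independent standard normal variables. If every resolution has an active window, then
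\[
\lim_{n\to\infty}\PP\{\tilde p\le\alpha\}=\alpha\qquad\text{for all }\alpha\in(0,1).
\]
If only $K_0$ resolutions have one, the limit is $1-(1-\alpha)^{K_0/K}\le\alpha$.
\end{theorem}

For the power, fix a distribution $Q$ and a window $W=I\times J$ of positive probability, and condition $Q$ on $(X,Y)\in W$. Under this conditional law, let $u(z)$, $v(z)$ and $\gamma(z)$ be the means and the covariance of $1\{X\in I^\lf\}$ and $1\{Y\in J^\lf\}$ given $Z=z$.

\begin{theorem}[Local and global consistency]\label{thm:power}
Suppose that, under this conditional law, $\gamma(Z)$ is almost surely non-negative or almost surely non-positive, and is not almost surely zero. Suppose also that $u$ is uniformly continuous and that $\cS_W$ is admissible with $h_W=o_p(1)$. The depths may grow with $n$, provided $\log K=o(n)$. Then, for all $\alpha\in(0,1)$,
\[
\PP\{W\text{ is significant}\}\to1\qquad\text{and hence}\qquad\PP\{\tilde p\le\alpha\}\to1 .
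\]
The corresponding conditional probabilities given the margin totals tend to one in probability. They do so almost surely in case~(a) if the largest stratum diameter tends to zero.
\end{theorem}

This contains KMM's Theorem~7. In terms of the four conditional cell probabilities, $\gamma=q_{00}q_{11}-q_{01}q_{10}$, which has the sign of the log odds ratio. Each of their two smoothness conditions, marginal or joint, makes $u$ Lipschitz, because total variation distance is at most $\sqrt2\,\mathcal D_H$. Finally, they assume $K=O(\log n)$ and a number of strata of order $n$, each of diameter $o(n^{-1/2})$.

\section{Counterexamples}\label{sec:examples}

KMM's Theorem~6 asserts the limit $\alpha$ for every marginally smooth null distribution. It asks only that the $\cS_W$ have a common refinement $\cS$ with a comparable number of strata and with diameter $o(n^{-1/4})$. The first two examples meet these conditions and violate the conclusion. Throughout, $k_1=k_2=1$, so there is one window, and $(X,Y)$ is uniform within each quadrant given $Z$. Smoothness holds because the conditional law is constant on each of two components at distance one.

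\begin{example}[A degenerate window]
Let $Z$ be uniform on $[0,1]\cup[2,3]$. Let $X,Y\le\frac12$ on the first component and $X,Y>\frac12$ on the second. Cut each component into intervals of length of order $1/n$. The window is active, but $a$ is constant on every block. So $N=V=0$, and the test never rejects.
\end{example}

\begin{example}[A fine refinement is not enough]
Let $Z$ be uniform on $([0,1]\cup[2,3])\times[0,1]^2$. Given $Z_i$, let $a_i$ and $b_i$ be independent with common mean $u_i$, equal to $\frac13$ on the first cube and $\frac23$ on the second. Take an integer $\ell\asymp n^{1/3}$, and let $\cS$ consist of the $2\ell^3$ cubes of side $1/\ell$. Form $\cS_W$ by merging each of the $\ell^2$ pairs of cubes that face each other across the gap.

By \eqref{eq:NV}, $\E[N\mid\cH_W]=\|\Pi u\|^2$. A merged stratum with observations on both sides of the gap contributes at least $\frac1{18}$ to this. The number of such strata has mean of order $n^{2/3}$ and changes by at most one when an observation is replaced. By the bounded differences inequality \eqref{eq:bd}, this number is within $O_p(\sqrt n)$ of its mean, and $N=\|\Pi u\|^2+O_p(\sqrt n)$. Since $V\le n$, we get $M_W\to\infty$ in probability. The Type~I error tends to one.
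\end{example}

In KMM's Theorem~7 we have likewise taken the diameter to be that of the strata used, as it is in their Theorem~2, to which it refers. The other reading is false.

\begin{example}[Loss of power]
Let $Z$ be uniform on $[0,1]\cup[2,3]$. Let $(q_{00},q_{01},q_{10},q_{11})$ be $(3,1,5,3)/12$ on the first component and $(3,5,1,3)/12$ on the second, so the odds ratio is $9/5$ everywhere. Cut $[0,1]$ into intervals of length of order $1/n$, and merge each with its translate by $2$. Given $Z\bmod2$, the four quadrants are equally likely. Theorem~\ref{thm:level}, applied to $(X,Y,Z\bmod 2)$, shows that the power tends to $\alpha$.
\end{example}

\section{Concluding remarks}

A set of positive Lebesgue measure can be covered by $O(n)$ strata of diameter $h$ only if $nh^d$ stays away from zero. When $Z$ has a density, KMM's consistency condition $h=o(n^{-1/2})$ therefore forces $d=1$, whereas Theorem~\ref{thm:power} applies in every dimension. By the same count, strata of diameter $o(n^{-1/4})$ exist only for $d\le3$.

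As in KMM's proofs, the trees for $X$ and $Y$ are non-random here, and their depths are fixed in the level theorem. We have not treated the sample-median cut points for $X$ and $Y$ used in their implementation, or level control with growing depths.

\clearpage
\section*{Supplementary Materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:fact}}

The cancellation of factorials below is in the spirit of \citet{lancaster}, who decomposed a table into nested $2\times2$ tables.

Given the stratum labels, the strata are independent. So fix one stratum, with $m$ observations, and drop it from the notation. Let $O=(0,1]$ be the root. Given the totals, the sequences of row labels and of column labels are independent, and each is uniform over its rearrangements. Of these pairs of sequences, $m!/\prod n(I,J)!$ produce a given table. Its probability is therefore
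\begin{equation}\label{eq:mhg}
\frac{\prod_I n(I,O)!\ \prod_J n(O,J)!}{m!\ \prod_{I,J}n(I,J)!},
\end{equation}
where $I$ and $J$ range over the leaves.

For a function on a tree, put $\Delta f(I)=f(I)-f(I^\lf)-f(I^\rt)$. The sum of $\Delta f$ over the internal nodes telescopes to $f(O)-\sum_{\text{leaves}}f$. Take $f(I,J)=\log n(I,J)!$, and let $\Delta_1,\Delta_2$ act on its two arguments. Writing out the binomial coefficients shows that the factor $g_0$ of the window $I\times J$ has logarithm $-\Delta_1\Delta_2f(I,J)$. Summing over the windows and telescoping in each argument gives the logarithm of \eqref{eq:mhg}. \qed

\subsection{Proof of Theorem~\ref{thm:level}}

We use the bounded differences inequality \citep[Lemma~1.2]{mcdiarmid}: if a function $F$ of $m$ independent variables changes by at most $C$ when any one variable is changed, then
\begin{equation}\label{eq:bd}
\PP\{|F-\E F|\ge t\}\le2\exp\{-2t^2/(mC^2)\}\qquad(t>0).
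\end{equation}
The following lemma says that enough observations share their block with another one. It holds under any distribution.

\begin{lemma}\label{lem:occ}
Let $\cS_W$ be admissible, and let $g\ge0$ be measurable with $\PP\{(X,Y)\in W,\ g(Z)>0\}>0$. Then, for some $\kappa>0$, we have $\sum_i\Pi_{ii}\,g(Z_i)\ge\kappa n$ with probability tending to one. In case~(a) the failure probability is exponentially small in $n$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ so that $A=\{(X,Y)\in W,\ g(Z)\ge\varepsilon\}$ has probability $q>0$. Let $R$ count the observations in $A$ that are not alone in their block. The sum is at least $\varepsilon R/2$, so case~(b) follows from the law of large numbers.

In case~(a), suppose there are at most $Cn$ strata. Those with $\PP(A\cap\{Z\in S\})\ge q/(2Cn)$ carry at least half of the mass of $A$. Hence, for $n\ge2$,
\[
\E R\ge\frac{nq}2\Big\{1-\Big(1-\frac q{2Cn}\Big)^{n-1}\Big\}\ge\frac{nq}{2}\big(1-e^{-q/(4C)}\big).
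\]
Replacing one observation changes $R$ by at most two, and \eqref{eq:bd} finishes the proof.
\end{proof}

Fix an active window $W=I\times J$, and write $c=c_W=\Pi b\in[-1,1]^n$. Put $u_i=P_{X\mid Z_i}(I^\lf)/P_{X\mid Z_i}(I)$ if $X_i\in I$, and $u_i=0$ otherwise. Define $v_i$ in the same way from $Y$ and $J$.

Let $\cF_I$ be generated by all the $Z_i$, $Y_i$ and $X_i1\{X_i\notin I\}$. It hides only the positions of the $X_i$ inside $I$. Define $\cG_J$ symmetrically, hiding the positions of the $Y_i$ inside $J$. Both contain $\cH_W$, so both determine $\Pi$. Because $X\perp Y\mid Z$:
\begin{itemize}
\item given $\cF_I$, the $a_i$ are independent Bernoulli$(u_i)$;
\item given $\cG_J$, the $b_i$ are independent Bernoulli$(v_i)$;
\item given $\cH_W$, the $a_i$ and $b_i$ of the observations in $W$ are all independent, with these same means.
\end{itemize}

\medskip\noindent\emph{Step 1: the basic estimate.}
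Let $f(z)=\big(P_{X\mid z}(I^\lf)^{1/2},\,P_{X\mid z}(I^\rt)^{1/2}\big)$. Its coordinates are the $L^2$ norms of the root conditional density on the two children. By the triangle inequality and marginal smoothness, $\|f(z)-f(z')\|\le\sqrt2\lambda\|z-z'\|$. For $X_i\in I$, the number $u_i$ is the squared first coordinate of $f(Z_i)/\|f(Z_i)\|$. The unit vectors in the directions of $f$ and $f'$ differ by at most $2\|f-f'\|/\|f\|$. So, for $i$ and $j$ in one block,
\[
(u_i-u_j)^2\le32\lambda^2h_W^2/P_{X\mid Z_i}(I),
\]
and similarly for $v$.

Let $\omega_i$ be the maximum of $|u_i-u_j|\vee|v_i-v_j|$ over $j$ in the block of $i$, with $\omega_i=0$ outside the blocks. The variable $1\{X_i\in I\}/P_{X\mid Z_i}(I)$ has mean at most one, as does its analogue for $Y$. Hence $\|\omega\|^2=h_W^2\,O_p(n)$, and
\[
\|\Pi u\|\vee\|\Pi v\|\le\|\omega\|=o_p(n^{1/4}),\qquad\sum_i\omega_i\le\sqrt n\,\|\omega\|=o_p(n).
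\]
It follows that, for every $\cG_J$-measurable vector $x$,
\begin{equation}\label{eq:key}
x^\top c=(\Pi x)^\top(b-v)+(\Pi x)^\top\Pi v=\|\Pi x\|\cdot o_p(n^{1/4}).
\end{equation}
Indeed, given $\cG_J$ the first term has mean zero and variance at most $\|\Pi x\|^2$, and the second is bounded by Cauchy--Schwarz.

\medskip\noindent\emph{Step 2: linearizing $M_W$.}
Taking $x=u$ in \eqref{eq:key} gives $N=(a-u)^\top c+o_p(\sqrt n)$. Given $\cF_I$, the leading term has mean zero and variance
\[
D_W=\sum_iu_i(1-u_i)c_i^2 .
\]
We compare $V$ with $D_W$. Let $i$ lie in a block of size at least two. By \eqref{eq:s}, the mean of $s_i(a)$ given $\cF_I$ or given $\cH_W$ is an average of terms $u_j(1-u_k)$ over the block. It is therefore within $2\omega_i$ of $u_i(1-u_i)$. Likewise, the mean of $s_i(b)$ given $\cH_W$ is within $2\omega_i$ of $v_i(1-v_i)$. By \eqref{eq:bd}, $V$ is within $O_p(\sqrt n)$ of both $\E[V\mid\cF_I]$ and $\E[V\mid\cH_W]$. The two formulas for $V$ in \eqref{eq:NV} thus give
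\[
V=D_W+o_p(n)\qquad\text{and}\qquad V=\sum_i\Pi_{ii}\,u_i(1-u_i)v_i(1-v_i)+o_p(n).
\]
For observations in $W$, the product $u_i(1-u_i)v_i(1-v_i)$ is a function $g(Z_i)$, and non-degeneracy is the hypothesis of Lemma~\ref{lem:occ} for this $g$. So, for some $\kappa>0$, we have $D_W\ge\kappa n$ with probability tending to one, and $V/D_W\to1$ in probability. Therefore
\begin{equation}\label{eq:lin}
M_W=\widetilde M_W+o_p(1),\qquad\widetilde M_W=(a-u)^\top c_W/\sqrt{D_W}.
\end{equation}

\medskip\noindent\emph{Step 3: the joint limit.}
If $I'\ne I$ is no deeper than $I$, then each child of $I'$ contains $I$ or is disjoint from it. So the blocks and the vectors $a,b$ of any window with first side $I'$ are $\cF_I$-measurable. The symmetric statement holds for $\cG_J$.

Fix $I$. The active windows $I\times J$ share the vector $a-u$, and their $c_W$ and $D_W$ are $\cF_I$-measurable. Take two of them, $W=I\times J$ and $W'=I\times J'$, with $J'\ne J$ no deeper than $J$. The vector $x$ with entries $x_i=u_i(1-u_i)(c_{W'})_i$ is $\cG_J$-measurable and has norm at most $\sqrt n$. By \eqref{eq:key},
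\[
\operatorname{Cov}(\widetilde M_W,\widetilde M_{W'}\mid\cF_I)=x^\top c_W/\sqrt{D_WD_{W'}}=o_p(1).
\]

Now fix real numbers $\tau_W$, and work on the $\cF_I$-measurable event that $D_W\ge\kappa n$ for all the active windows $W=I\times J$. Given $\cF_I$, the sum $\sum_J\tau_{I\times J}\widetilde M_{I\times J}$ consists of $n$ independent centered terms $\xi_i$, each bounded by a constant times $n^{-1/2}$. Their variances $\sigma_i^2$ add up to $\sum_J\tau_{I\times J}^2+o_p(1)$. Taylor's formula gives $\E[e^{\mathrm i\xi_i}\mid\cF_I]=e^{-\sigma_i^2/2}+O(n^{-3/2})$. Multiplying over $i$, and using \eqref{eq:lin} and bounded convergence, we obtain
\begin{equation}\label{eq:cf}
\E\Big[\exp\Big(\mathrm i\sum_J\tau_{I\times J}M_{I\times J}\Big)\Bigm|\cF_I\Big]\longrightarrow\exp\Big(-\frac12\sum_J\tau_{I\times J}^2\Big)\quad\text{in }L^1 .
\end{equation}

List the finitely many nodes $I$ in order of depth. In $\E\exp(\mathrm i\sum_W\tau_WM_W)$, condition on $\cF_I$ for the last node. The factors belonging to earlier nodes are $\cF_I$-measurable and have modulus one. So \eqref{eq:cf} replaces the last factor by its constant limit, with error $o(1)$. Repeating this for each node gives the limit $\exp(-\frac12\sum_W\tau_W^2)$, which proves the joint convergence.

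\medskip\noindent\emph{Step 4: the level.}
With probability tending to one, the windows that pass screening are exactly the active ones. On this event the weights in \eqref{eq:sidak} are fixed numbers, and they add up to $1/K$ within each resolution that has an active window. Hence
\[
\PP\{\tilde p>\alpha\}\to\prod_W(1-\alpha_W)=(1-\alpha)^{\sum_Ww_W}=(1-\alpha)^{K_0/K}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

Exchanging the children of $J$ changes the signs of $\gamma$ and $N$, so assume $\gamma\ge0$. Given $\cH_W$, the pairs $(a_i,b_i)$ of the observations in $W$ are independent, with means $u_i=u(Z_i)$ and $v_i=v(Z_i)$ and covariance $\gamma(Z_i)$. Set $u_i=v_i=0$ for the other observations. By \eqref{eq:NV},
\[
\E[N\mid\cH_W]=\sum_i\Pi_{ii}\,\gamma(Z_i)+(\Pi u)^\top v .
\]
For a suitable $\kappa>0$, each of the following holds with probability tending to one.
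\begin{itemize}
\item The first term is at least $3\kappa n$, by Lemma~\ref{lem:occ}.
\item The second term is at most $n\max_i|(\Pi u)_i|\le\kappa n$ in absolute value, since $u$ is uniformly continuous and $h_W=o_p(1)$.
\item $N\ge\E[N\mid\cH_W]-\kappa n$, by \eqref{eq:bd}, since changing one pair changes $N$ by at most two.
\item $W$ passes screening. Its halves have positive probability, since $\gamma(z)\ne0$ forces $0<u(z),v(z)<1$.
\end{itemize}
On these events $N\ge\kappa n$. As $V\le n$, we get $M_W\ge\kappa\sqrt n$ and $p_W\le2e^{-\kappa^2n/2}$. If $k$ is the resolution of $W$, then
\[
\alpha_W\ge\alpha w_W\ge\frac{\alpha}{K(k+1)2^k}=e^{-o(n)}.
\]
So $W$ is significant on these events for all large $n$.

The conditional probability of failure given the margin totals has mean equal to the unconditional one, so it tends to zero in probability. In case~(a), with diameters tending to zero, the second event always holds for large $n$, and the other three fail with exponentially small probability. The conditional failure probabilities then have a finite expected sum over $n$, so they tend to zero almost surely. \qed

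\end{document}
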